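# Sharp switching rates for exact controllability to the ground state via bilinear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a scalar bilinear control must oscillate in order to reach the ground state solution of a parabolic equation. For $u_t-u_{xx}+p(t)x^2u=0$ on $(0,1)$ with Dirichlet conditions, let $p$ be any integrable control that reaches this solution for the first time at $T>0$. We prove that the number $S_p(t)$ of its sign changes before time $t$ satisfies $\limsup_{t\to T}(T-t)S_p(t)\ge 1/(2\pi)$. The constant is optimal: local exact controllability holds with controls that are constant between prescribed times $\tau_j\uparrow T$, provided that $h=\limsup(\tau_{j+1}-\tau_j)/(T-\tau_j)^2<2\pi$. For the abstract equation $u'+Au+p(t)Bu=0$, under the hypotheses of Alabau-Boussouira, Cannarsa and Urbani with spectral gap $\alpha$, the condition $h<\sqrt2\,\alpha^2/\pi$ suffices. An example shows that this smaller constant is optimal in that class.

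## 1. Introduction

Let $X$ be a real separable Hilbert space. We are concerned with the system
$$u'(t)+Au(t)+p(t)Bu(t)=0,\qquad u(0)=u_0,\tag{1.1}$$
where $p$ is a real control, $B$ is bounded, and $A$ is self-adjoint and accretive with compact resolvent. Let $\lambda_k$ and $\varphi_k$, $k\ge1$, be the eigenvalues and normalized eigenvectors of $A$. The ground state solution is $\psi_1(t)=e^{-\lambda_1t}\varphi_1$. Suppose that, for some $\alpha,b_0,q>0$,
$$\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\ge\alpha\ \ (k\ge1),\qquad \langle B\varphi_1,\varphi_1\rangle\ne0,\qquad \lambda_k^q|\langle B\varphi_1,\varphi_k\rangle|\ge b_0\ \ (k\ge2).\tag{1.2}$$

Alabau-Boussouira, Cannarsa and Urbani [1] proved that, for any $T>0$, all states close to $\varphi_1$ can then be steered to $\psi_1(T)$. Their first example, for which $\alpha=\pi$, is
$$u_t-u_{xx}+p(t)x^2u=0\quad(0<x<1),\qquad u(t,0)=u(t,1)=0.\tag{1.3}$$
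Their control is assembled on consecutive intervals of length proportional to $j^{-2}$, and on each interval it is an infinite biorthogonal series. We ask how far such a control can be simplified. Can it be constant on each interval? How few oscillations can it have?

Let $S_p(t)$ be the least $n$ such that $[0,t]$ splits into $n+1$ intervals on each of which $p\ge0$ a.e. or $p\le0$ a.e. We set $S_p(t)=\infty$ if there is no such $n$. Our first result is a lower bound that needs no smallness of the state or of the control.

**Theorem 1.1.** *Let $T>0$, $u_0\in L^2(0,1)$ and $p\in L^1(0,T)$. Suppose that the solution of (1.3) satisfies $u(T)=\psi_1(T)$, and $u(t)\ne\psi_1(t)$ for $t<T$. Then*
$$\limsup_{t\uparrow T}\,(T-t)\,S_p(t)\ge\frac1{2\pi}.\tag{1.4}$$

A *partition* $\tau$ is a sequence $0=\tau_0<\tau_1<\cdots$ converging to $T$. A control is *sampled* if it is constant on every $(\tau_j,\tau_{j+1})$. We set
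$$h(\tau)=\limsup_{j\to\infty}\frac{\tau_{j+1}-\tau_j}{(T-\tau_j)^2},$$
and call $\tau$ *regular* if this is a finite limit. A system is *locally controllable along $\tau$* if every $u_0$ in some neighborhood of $\varphi_1$ is steered to $\psi_1(T)$ at time $T$ by a bounded sampled control.

**Theorem 1.2.** *Equation (1.3) is locally controllable along every partition with $h(\tau)<2\pi$. Consequently, the constant in (1.4) cannot be increased.*

For instance, take steps proportional to $j^{-2}$, as in [1]. One number per step suffices for (1.3) if $T>\pi/12$. If $T<\pi/12$, no initial state other than $\varphi_1$ can be controlled in this way (see Section 6).

Sampled controls suffice in the whole class considered in [1], but the worst case requires switching $\sqrt2$ times faster.

**Theorem 1.3.** *Under (1.2), system (1.1) is locally controllable along every partition with $h(\tau)<\sqrt2\,\alpha^2/\pi$.*

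**Theorem 1.4.** *Let $A$ be the Dirichlet Laplacian on $(0,1)$. There is a bounded operator $B$, satisfying (1.2) with $\alpha=\pi$, with the following property. If $\tau$ is regular, $h(\tau)>\sqrt2\,\pi$ and $\varepsilon\neq0$, then no sampled $p\in L^1(0,T)$ steers $\varphi_1+\varepsilon\varphi_2$ to $\psi_1(T)$.*

By rescaling time, the constant of Theorem 1.3 is optimal for every $\alpha$. We do not decide the cases of equality.

For Theorem 1.1, we construct an adjoint solution whose boundary flux has prescribed sign changes, and compare it with a theta function. This uses total positivity, in the manner of Karlin and McGregor [13], and a version of the comparison principle for Descartes systems (see [7]). The positive results come from a sampling inequality for Dirichlet series in the variable $1/(T-t)$, proved by Beurling's method of weak limits [5]. We combine it with weighted spaces of source terms, an idea of Liu, Takahashi and Tucsnak [15].

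We now turn to earlier work. The moment method for parabolic equations goes back to Fattorini and Russell [10]. Local exact controllability of a bilinear heat equation was proved by Beauchard and Marbach [4]. The result of [1] was extended to all eigensolutions in [2] and to a semilinear equation in [9]; see also the recent notes [16]. These exact controllability results impose no sampling constraint. For the heat equation with sampled-data distributed controls on a uniform grid, Wang, Yang and Zhang [18] obtain approximate null controllability with a cost estimate. Tröltzsch and Wachsmuth [17] study the switching points of optimal boundary controls, and Christof [8] constructs an optimal bang-bang control with infinitely many of them. Theorem 1.1, by contrast, gives a rate that is valid for every steering control. To our knowledge, the threshold is new even for linear boundary control of the heat equation, which we also cover.

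Section 2 contains preliminaries. Theorem 1.1 is proved in Section 3, Theorems 1.2 and 1.3 in Section 4, and Theorem 1.4 in Section 5. Section 6 gives applications.

## 2. Preliminaries

We always write $s=T-t$, $s_j=T-\tau_j$ and $w_j=1/s_j$. If $h(\tau)$ is finite, then $s_{j+1}/s_j\to1$, and therefore $h(\tau)=\limsup(w_{j+1}-w_j)$. For scalar or $X$-valued functions on $(0,T)$, we set
$$[f]_c=\operatorname*{ess\,sup}_t\ e^{c/s}\|f(t)\|.$$
The corresponding Banach spaces are $E_c$ and $E_c(X)$.

Besides standard function theory [6], we use four classical results.

* **Sturm's theorem** [3]. For a nonzero solution of the heat equation on $(0,1)$ with homogeneous Dirichlet conditions, the number of zeros in $(0,1)$ is finite and nonincreasing at positive times. It drops across each time at which the derivative at $x=1$ vanishes.
* **Ingham's theorem** [12]. If $\omega_{k+1}-\omega_k\ge\alpha$ and $\ell>\pi/\alpha$, there is a bounded sequence $(\theta_k)$ in $L^2(-\ell,\ell)$ with $\int_{-\ell}^{\ell} e^{-i\omega_jy}\theta_k(y)\,dy=\delta_{jk}$.
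* **Pólya's gap theorem** [14]. Suppose that $w_{j+1}-w_j\to h>0$ and that $\sum b_je^{-w_j\eta}$ has a finite abscissa of convergence. Then every segment of length greater than $2\pi/h$ on the line of convergence contains a singular point.
* **Graves' theorem** [11]. If $\Phi$ is a $C^1$ map between Banach spaces, defined near $0$, and $\Phi'(0)$ is onto, then the range of $\Phi$ is a neighborhood of $\Phi(0)$.

Next we reduce (1.3) to a boundary control problem, using the classical Appell (or lens) transformation. Given $p\in L^1(0,T)$, solve, for $t$ near $T$,
$$\mu'=4\mu^2-p,\quad \kappa'=4\mu\kappa,\quad \rho'=(2\mu-\kappa^2)\rho,\qquad (\mu,\kappa,\rho)(T)=(0,\pi,\sqrt2e^{-\pi^2T}).\tag{2.1}$$
A direct computation shows that
$$\kappa^{1/2}e^{\mu x^2}\,U\Big(\int^t\kappa^2,\ \kappa x\Big)\tag{2.2}$$
solves the differential equation in (1.3) if and only if $U$ solves the heat equation. In particular,
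$$\bar u_p=\rho\, e^{\mu x^2}\sin(\kappa x)$$
is a solution, and $\bar u_p(T)=\psi_1(T)$. Thus $u$ solves (1.3) if and only if $W=u-\bar u_p$ solves
$$W_t-W_{xx}+p(t)x^2W=0,\qquad W(t,0)=0,\qquad W(t,1)=g(t),\tag{2.3}$$
with $g=-\rho e^{\mu}\sin\kappa$.

## 3. Proof of Theorem 1.1

In this section $\lambda_k=k^2\pi^2$. We prove the following more precise statement.

**Proposition 3.1.** *Let $p\in L^1(0,T)$ and $c\ge0$. Let $g\in E_c$ be absolutely continuous on $[0,T]$, and not identically zero in any neighborhood of $T$. If (2.3) has a solution with $W(0)\in L^2(0,1)$ and $W(T)=0$, then*
$$\limsup_{t\uparrow T}\,(T-t)S_g(t)\ge\frac{\sqrt{1+4c}}{2\pi}.$$

Fix $0<t_0<T<T'$ and extend $p$ by zero. Consider the set
$$\Gamma=\big(\{t_0\}\times(0,1)\big)\cup\big([t_0,T')\times\{1\}\big).$$
We order it by running through the first part with $x$ increasing, and then through the second with $t$ increasing. For a point $\gamma\in\Gamma$ with time coordinate $t$, put $P(\gamma)=\int_t^{T'}|p|$.

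Let $\zeta_k^p$ solve the adjoint problem
$$-\zeta_t-\zeta_{xx}+px^2\zeta=0,\qquad \zeta(t,0)=\zeta(t,1)=0,\qquad \zeta(T',x)=\sin k\pi x.$$
It is continuous with values in $H^2\cap H^1_0$, because multiplication by $x^2$ is bounded on that space. We define its trace on $\Gamma$ by $\zeta[t_0,x]=\zeta(t_0,x)$ for $x<1$, and $\zeta[t,1]=-\zeta_x(t,1)$. For $N\ge2$, let
$$D_p(\gamma_1,\dots,\gamma_N)=\det\big(\zeta^p_k[\gamma_i]\big)_{i,k\le N}.$$

**Lemma 3.2.** *On tuples $\gamma_1<\dots<\gamma_N$, the determinant $D_0$ has a constant strict sign, and*
$$e^{-\sum_iP(\gamma_i)}\le D_p/D_0\le e^{\sum_iP(\gamma_i)}.$$

*Proof.* For $n\le N$, let $\Psi^p_n(t,x_1,\dots,x_n)$ be the determinant whose $i$-th row is $(\zeta_k^p(t,x_i))_k$ for $i\le n$ and $(\zeta_k^p[\gamma_i])_k$ for $i>n$. It vanishes on the boundary of the simplex $0<x_1<\dots<x_n<1$, and solves
$$-\Psi_t-\Delta\Psi+p|x|^2\Psi=0.$$
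At time $T'$, the function $\Psi^p_N=\Psi_N^0$ is a nonzero multiple of $\prod_i\sin\pi x_i\prod_{i<j}(\cos\pi x_i-\cos\pi x_j)$. After a fixed change of sign, it is positive in the simplex.

Suppose that $\Psi_n^0>0$ and $K^{-1}\le\Psi_n^p/\Psi_n^0\le K$ at some time $t_1$. For $t<t_1$, the function $\Psi_n^0$ stays positive. The functions $\exp(\pm n\int_t^{t_1}|p|)\Psi_n^0$ are a supersolution and a subsolution. Hence the same bounds hold at time $t$ with the constant $K\exp(n\int_t^{t_1}|p|)$.

If $\gamma_n=(t,1)$, apply $-\partial_{x_n}$ on the face $x_n=1$ at that time. This produces $\Psi_{n-1}^p$ and $\Psi^0_{n-1}$, with the same bounds. Hopf's lemma gives $\Psi_{n-1}^0>0$. We repeat this until time $t_0$ is reached, and evaluate the remaining variables there. The accumulated exponent is $\sum_iP(\gamma_i)$. ∎

It follows that a nonzero element of $\operatorname{span}(\zeta_1^p,\dots,\zeta_N^p)$ has at most $N-1$ zeros on $\Gamma$. For a set $Z$ of $N-1$ points, the element defined by $\zeta_Z^p[\gamma]=D_p(Z,\gamma)$ changes sign exactly at the points of $Z$.

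We shall also need a monotonicity property. Let $Y$ consist of $N-2$ points, and let $\gamma_-<\gamma<\gamma'<\gamma_+$ lie outside $Y$. Write $(\gamma\gamma')=|D_0(Y,\gamma,\gamma')|$. By Lemma 3.2, the three-term Plücker identity reads
$$(\gamma_-\gamma')(\gamma\gamma_+)=(\gamma_-\gamma)(\gamma'\gamma_+)+(\gamma_-\gamma_+)(\gamma\gamma').$$
Dropping the last term gives
$$\frac{(\gamma'\gamma_+)}{(\gamma_-\gamma')}\le\frac{(\gamma\gamma_+)}{(\gamma_-\gamma)}.\tag{3.1}$$
Thus moving a point of $Z$ forward, between $\gamma_-$ and $\gamma_+$, does not increase $|\zeta_Z^0[\gamma_+]/\zeta_Z^0[\gamma_-]|$. This is trivially true when $\gamma_+\in Y$ as well.

Our comparison functions are variants of the Müntz–Legendre polynomials [7]. Fix $b>0$, and set
$$a_{k,N}=k\pi b\,\frac{N!^2}{(N-k)!\,(N+k)!}\prod_{j=1}^{N-1}\Big(1+\frac{b^2k^2}{j^2}\Big),$$
$$\chi_{m,N}(r,x)=\sum_{k=1}^N\lambda_k^ma_{k,N}e^{-\lambda_kr}\sin k\pi x,\qquad f_{m,N}(r)=-\partial_x\chi_{m,N}(r,1).$$
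We have $0<a_{k,N}\le\sinh k\pi b$, and $a_{k,N}\to\sinh k\pi b$ as $N\to\infty$. Hence these functions converge, with all derivatives and locally uniformly for $\operatorname{Re}r>0$, to limits $\chi_m$ and $f_m$.

**Lemma 3.3.**

(a) *The function $f_{m,N}$ has $N-1$ distinct positive zeros. In each interval $(r,\infty)$ it has at least as many zeros as $f_{0,N}$.*

(b) *For $0<r\le1$, we have $|f_m(r)|\le C_mr^{-2m-3/2}e^{(b^2-1)/(4r)}$. The zeros of $f_m$ near $0$ are simple, and the number of zeros in $(r,\infty)$ is asymptotic to $b/(2\pi r)$ as $r\to0$.*

(c) *For fixed $r,x_0>0$, the number of sign changes of $\chi_m(r,\cdot)$ in $(0,x_0)$ tends to infinity with $m$.*

*Proof.* (a) Comparing residues, we find that the Laplace transform of $f_{0,N}$ is
$$\frac b2\prod_{j=1}^{N-1}(1-b^2z/\lambda_j)\prod_{j=1}^N(1+z/\lambda_j)^{-1}.$$
It has $N-1$ positive zeros. By Descartes' rule for Laplace transforms, $f_{0,N}$ changes sign at least $N-1$ times. Since $f_{m+1,N}=-f_{m,N}'$ and these functions vanish at infinity, Rolle's theorem gives the lower bounds. A sum of $N$ real exponentials has at most $N-1$ real zeros.

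(b) We have $\chi_0=\operatorname{Im}\sum_{k\ge1}e^{-\lambda_kr}\cos k\pi(x-ib)$. Poisson summation gives $f_0=\operatorname{Im}\Theta$, where
$$\Theta(r)=\frac1{2\sqrt\pi\,r^{3/2}}\sum_{n=1,3,5,\dots}(n-ib)\,e^{-(n-ib)^2/(4r)}.$$
As $r\to0$, the term $n=1$ dominates in every derivative. This yields the bound, and also
$$\frac{d}{dr}\arg\Theta^{(m)}(r)=\operatorname{Im}\frac{\Theta^{(m+1)}(r)}{\Theta^{(m)}(r)}=-\frac b{2r^2}+O(1/r).$$
The assertions about zeros follow, since $f_m$ is analytic and has no large zeros.

(c) Put $k_m=\pi^{-1}\sqrt{m/r}$ and $y=k/k_m$. The $k$-th coefficient of $\chi_m(r,\cdot)$ is a positive constant times $\exp\big(m(2\log y-y^2)+O(1+y\sqrt m)\big)$. After normalization to total mass one, the coefficients therefore concentrate at $y=1$. So a positive multiple of $\chi_m(r,x/k_m)$ converges locally uniformly to $\sin\pi x$. ∎

*Proof of Proposition 3.1.* Suppose that the conclusion fails. Choose $\nu,\nu',b>0$ and $\theta\in(0,1)$ such that
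$$\limsup_{t\uparrow T}\,sS_g(t)<\nu<\nu'<\frac b{2\pi(1+\theta)},\qquad b^2<1+4c.$$

**First step: the signs of the data.** The function $W-xg$ belongs to $L^2(0,T;H^1_0)$. We can therefore choose $t_0$, interior to the interval of existence of (2.1), such that $W(t_0)\in H^1$ and $W(t_0,1)=g(t_0)\ne0$. By (2.2), the odd extension of $W(t_0,\cdot)$ is analytic in $(-1,1)$. It thus has finitely many zeros, and none in some interval $(0,x_0]$.

Put $r_0=T-t_0$. Let $\phi$ be the function on $\Gamma\cap\{t<T\}$ equal to $W(t_0,\cdot)$ on the first part and to $g$ on the second. There are points $(t_0,x_0)<\gamma_1<\gamma_2<\cdots$ that divide this set into arcs on which $\phi$ is alternately nonnegative and nonpositive, and a constant $M_0$, such that
$$\#\{j:\gamma_j\text{ has time}\le T-s\}\le M_0+\nu/s\qquad(0<s\le r_0).\tag{3.2}$$

**Second step: a free solution whose zeros come earlier.** By Lemma 3.3(b), there is $C_0$ such that $f_0$ has at least $\nu'(1+\theta)/r-C_0+1$ sign changes in $(r,\infty)$, for all $r>0$. Choose an integer $M\ge M_0+\nu/r_0$ such that
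$$\nu'(j-M_0)/\nu-C_0\ge j\qquad(j>M).$$
Then fix $m$ such that $\chi_m(r_0,\cdot)$ changes sign at least $M$ times in $(0,x_0)$.

For small $\sigma>0$, take $T'=T+\theta\sigma$ and $\zeta^*(t,x)=\chi_{m,N}(T'-t,x)$. If $N=N(\sigma)$ is large enough, the following properties hold, with positive constants $C,c_1,\delta$ and $x_1<x_0$ independent of $\sigma$.

(i) The function $\zeta^*(t_0,\cdot)$ has at least $M$ zeros in $(0,x_0)$, and $\zeta^*(t_0,x)\ge c_1x$ on $(0,x_1)$.

(ii) The function $f_{m,N}$ has at least $\nu'/s-C_0$ zeros in $(s+\theta\sigma,\infty)$ for every $s\ge\sigma$. It has at most $C/\sigma$ zeros in $[\theta\sigma,\infty)$.

(iii) $\displaystyle\int_{T-\sigma}^T|g(t)\,\zeta^*[t,1]|\,dt\le Ce^{-\delta/\sigma}$.

Indeed, (i) follows from $C^1$ convergence and $\partial_x\chi_m(r_0,0)>0$. Property (ii) follows from Lemma 3.3(a),(b) and Hurwitz's theorem; for large $r$, the first exponential dominates uniformly in $N$. For (iii), use Lemma 3.3(b), the inequality $b^2<1+4c$, and $|g(t)|\le Ce^{-c/r}$ with $r=s+\theta\sigma\le2\sigma$.

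By Sturm's theorem, $\zeta^*(t_0,\cdot)$ has at least as many zeros in $(0,1)$ as $f_{m,N}$ has in $(T'-t_0,\infty)$. Lemmas 3.2 and 3.3(a) force equality. Therefore $\zeta^*$ has exactly $N-1$ zeros $\gamma_1^*<\dots<\gamma^*_{N-1}$ on $\Gamma$, and it is a multiple of $\zeta^0_{Z^*}$, where $Z^*=\{\gamma_j^*\}$. Moreover, the number of these zeros preceding $(t,1)$ equals the number of zeros of $f_{m,N}$ in $(T'-t,\infty)$.

We claim that
$$\gamma_j^*<\gamma_j\quad\text{whenever $\gamma_j$ has time at most }T-\sigma.\tag{3.3}$$
For $j\le M$, this follows from (i). For $j>M$, (3.2) gives $\gamma_j=(T-s,1)$ with $1/s\ge(j-M_0)/\nu$. By (ii) and the choice of $M$, at least $j$ points of $Z^*$ precede $\gamma_j$.

**Third step: moving the zeros.** Let $n'\le n$ be the numbers of points $\gamma_j$ and $\gamma_j^*$, respectively, with time at most $T-\sigma$. For small $\varepsilon>0$, form $Z$ from $Z^*$ by replacing $\gamma_1^*,\dots,\gamma_n^*$ with $\gamma_1,\dots,\gamma_{n'}$ and with $n-n'$ points whose times lie in $(T-\sigma,T-\sigma+\varepsilon)$.

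By (3.3), this can be done by moving points forward one at a time, starting with $\gamma_n^*$. Inequality (3.1) and Lemma 3.2 show that $\zeta=\zeta_Z^p$ satisfies
$$|\zeta[t,1]|\,|\zeta^*(t_0,x)|\le K_\sigma\,|\zeta^*[t,1]|\,|\zeta(t_0,x)|\tag{3.4}$$
for $0<x<x_1$ and $T-\sigma+\varepsilon<t<T$. Here any $K_\sigma$ with $\log K_\sigma\ge2\|p\|_{L^1}+2\sum_{\gamma\in Z}P(\gamma)$ will do.

Points with time at least $T$ contribute nothing to this sum. By (ii), at most $C/\sigma$ points remain. Splitting them at time $T-\sqrt\sigma$ and using (3.2), we may take
$$\log K_\sigma=2\|p\|_{L^1}\Big(1+M_0+\frac\nu{\sqrt\sigma}\Big)+\frac{2C}\sigma\int_{T-\sqrt\sigma}^T|p|=o(1/\sigma).$$

Normalize $\zeta$ in its $N$-dimensional space, choosing the sign so that $\phi(\gamma)\zeta[\gamma]\ge0$ up to time $T-\sigma$. Let $\varepsilon\to0$ along a subsequence. We obtain a nonzero $\zeta$ with the same sign property, which satisfies (3.4) for all $t\in(T-\sigma,T)$.

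Since $W(T)=0$, integration by parts gives
$$\int_0^1W(t_0,x)\zeta(t_0,x)\,dx+\int_{t_0}^Tg(t)\,\zeta[t,1]\,dt=0.$$
As $\zeta$ has finitely many zeros on $\Gamma$, it follows that
$$0<\int_0^{x_1}|W(t_0,x)\zeta(t_0,x)|\,dx\le\int_{T-\sigma}^T|g(t)\,\zeta[t,1]|\,dt.$$
Multiply (3.4) by $|g(t)W(t_0,x)|$ and integrate in both variables. The last inequality, (i) and (iii) yield
$$c_1\int_0^{x_1}x\,|W(t_0,x)|\,dx\le CK_\sigma e^{-\delta/\sigma}.$$
The left side is a positive constant and the right side tends to zero with $\sigma$. This is a contradiction. ∎

*Proof of Theorem 1.1.* Work on a short interval ending at $T$ on which (2.1) is solvable and $|\kappa-\pi|<\pi$. There $W=u-\bar u_p$ solves (2.3), $W(T)=0$, and $g$ has the sign of $\kappa-\pi$. Since $\kappa'=4\mu\kappa$ and $(\mu/\kappa)'=-p/\kappa$, two applications of Rolle's theorem give $S_g\le S_p+2$.

If $g$ vanished near $T$, so would $\mu$ and $p$. The injectivity of $e^{-tA}$ would then give $u=\psi_1$ near $T$, which is excluded. Proposition 3.1 with $c=0$ now gives (1.4). ∎

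## 4. Proof of Theorems 1.2 and 1.3

Let $0=\omega_1<\omega_2<\cdots$ satisfy $\omega_{k+1}-\omega_k\ge\alpha$, and put $L=\pi/\alpha$. Let $\mathcal D$ be the space of series
$$F(s)=\sum_ka_ke^{-\omega_k^2s}$$
whose coefficients are real and grow at most exponentially in $\omega_k$. For $c\in\mathbb R$, set $\|F\|_c=\sup_{s>0}e^{-c/s}|F(s)|$.

**Lemma 4.1.** *Let $\beta>0$, $\ell>L$ and $4c=\beta^2-\ell^2$. There is $C$ such that every $F\in\mathcal D$ satisfies*
$$\sum_k|a_k|e^{-\beta\omega_k}\le C\|F\|_c,\tag{4.1}$$
$$|F(1/w)|\le C\|F\|_c\,e^{cx+\beta\ell|y|/2}\qquad(w=x+iy,\ x>0,\ \beta|y|\le\ell x).\tag{4.2}$$
*Moreover, if $\|F\|_c<\infty$ for all real $c$, then $F=0$.*

*Proof.* Assume that $\|F\|_c<\infty$. Choose $\beta'\in(0,\beta)$ and $\ell'>L$ with $\beta'^2-\ell'^2>4c$. For large real $z$, the subordination formula gives
$$D(z):=\sum_ka_ke^{-\omega_kz}=\frac z{2\sqrt\pi}\int_0^\infty s^{-3/2}e^{-z^2/(4s)}F(s)\,ds.$$
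The integral is holomorphic where $\operatorname{Re}z^2>4c$. This includes the half-strip $\operatorname{Re}z\ge\beta'$, $|\operatorname{Im}z|\le\ell'$, and on its left edge the integral is bounded by $C\|F\|_c$. By Ingham's theorem,
$$a_ke^{-\omega_k\xi}=\int_{-\ell'}^{\ell'}D(\xi+iy)\theta_k(y)\,dy\tag{4.3}$$
for large $\xi$, hence for $\xi=\beta'$ by analytic continuation. This proves (4.1).

Maximizing $\beta\omega-\omega^2\operatorname{Re}(1/w)$ over $\omega$, we deduce that
$$|F(1/w)|\le C\|F\|_c\,e^{\beta^2|w|^2/(4x)}.$$
On the rays $\beta|y|=\ell x$, this is exactly (4.2). On the real axis, (4.2) holds by definition. The Phragmén–Lindelöf principle, applied to $F(1/w)e^{-cw\pm i\beta\ell w/2}$ in the two half-sectors, proves (4.2).

If all the norms are finite, then $D$ is entire and is $O(1+|z|)$ for $|\operatorname{Im}z|\le\ell'$. Letting $\xi\to-\infty$ in (4.3) gives $a_k=0$ for $k\ge2$. Then $\|F\|_{-1}<\infty$ gives $a_1=0$. ∎

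**Proposition 4.2.** *Suppose that $\inf_j(w_{j+1}-w_j)>0$, and that $w_{j+1}-w_j\le h$ for large $j$. Let $c>0$ satisfy $hL\sqrt{L^2+4c}<2\pi$. Denote by $\bar F_j$ the mean of $F$ on $(s_{j+1},s_j)$. Then there is $C$ such that all finite sums $F\in\mathcal D$ satisfy*
$$\|F\|_c\le C\sup_je^{-cw_j}|\bar F_j|.$$

*Proof.* Choose $\ell>L$ so that, with $\beta=\sqrt{\ell^2+4c}$, we have $\Omega:=\beta\ell/2<\pi/h$.

Suppose that $H$ is holomorphic on $|z|\le R$, satisfies $|H(z)|\le Ke^{\Omega|\operatorname{Im}z|}$, and has at least $2r/h-2$ zeros in $[-r,r]$ for each $r\le R$. For $R\geq h$, Jensen's formula gives
$$|H(0)|\le K\exp\Big(\frac{2\Omega R}{\pi}-\int_h^R\Big(\frac2h-\frac2r\Big)dr\Big)\le CKe^{-\delta R},\tag{4.4}$$
where $C,\delta>0$ depend only on $h$ and $\Omega$.

If the proposition fails, there are finite sums $F_n$ with $\|F_n\|_c=1$ whose weighted means tend to zero uniformly in $j$. Put $H_n(w)=e^{-cw}F_n(1/w)$, and choose $x_n>0$ with $|H_n(x_n)|\ge1/2$. Passing to subsequences, we distinguish two cases.

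Suppose first that $x_n\to\infty$. By (4.2), $H_n(x_n+\cdot)$ converges to an entire function $H$, real on $\mathbb R$, with $|H(z)|\le Ce^{\Omega|\operatorname{Im}z|}$ and $H(0)\ne0$. The grids $\{w_j-x_n\}$ converge to a two-sided grid whose steps are positive and at most $h$. On each of its cells, $\int e^{cx}H(x)\,dx=0$. Hence $H$ has a zero inside each cell. This contradicts (4.4) as $R\to\infty$.

Suppose next that $(x_n)$ is bounded. By (4.1), $F_n$ converges to some $F\in\mathcal D$, uniformly on $[s,\infty)$ for every $s>0$. Thus $F\ne0$, $\|F\|_c\le1$, and $F$ has a zero inside every $(s_{j+1},s_j)$.

Let $c'\le c$ be such that $\|F\|_{c'}<\infty$. Define $\beta',\ell'>0$ by $\beta'\ell'=\beta\ell$ and $\beta'^2-\ell'^2=4c'$. Then $\ell'\ge\ell$ and $\beta'\le\beta$. By Lemma 4.1, $|e^{-c'w}F(1/w)|\le Ke^{\Omega|y|}$ in the fixed sector $\beta|y|\le\ell x$. This sector contains the discs of center $x$ and radius $\vartheta x$, for some $\vartheta\in(0,1)$. Applying (4.4) on these discs for large $x$, we obtain $\|F\|_{c'-\delta\vartheta}<\infty$.

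The gain $\delta\vartheta$ does not depend on $c'$. Hence all the norms of $F$ are finite, and $F=0$ by Lemma 4.1. This is again a contradiction. ∎

**Proposition 4.3.** *Let $0<c<c'$, $h(\tau)L\sqrt{L^2+4c}<2\pi$ and $\beta>\sqrt{L^2+4c}$. For all real $d_k=O(e^{-\beta\omega_k})$ and all $r\in E_{c'}$, there is a sampled $p\in E_c$ such that*
$$\int_0^Tp(t)e^{-\omega_k^2s}\,dt=d_k+\omega_k^4\int_0^Tr(t)e^{-\omega_k^2s}\,dt\qquad(k\ge1).$$

*Proof.* Choose $c_1\in(c,c')$ and $h>h(\tau)$ that satisfy the same strict inequalities as $c$ and $h(\tau)$. By deleting partition points, we may assume the hypotheses of Proposition 4.2 with $h$ and $c_1$.

By (4.2) and Cauchy's estimates, $|F''(s)|\le Cs^{-4}e^{c_1/s}\|F\|_{c_1}$ for $s\le T$. Together with (4.1), this shows that the functional
$$F\mapsto\sum_ka_kd_k+\int_0^Tr(t)F''(s)\,dt,$$
defined on finite sums, is bounded by $C\|F\|_{c_1}$.

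The sequences $(e^{-c_1w_j}\bar F_j)_j$ tend to zero. By Proposition 4.2 and the Hahn–Banach theorem, the functional therefore equals $\sum_jb_je^{-c_1w_j}\bar F_j$ for some summable sequence $(b_j)$. Take $p=b_je^{-c_1w_j}/(s_j-s_{j+1})$ on $(\tau_j,\tau_{j+1})$. Since $(s_j-s_{j+1})^{-1}=O(w_j^2)$, we have $p\in E_c$. ∎

In the rest of this section, $\omega_k=\sqrt{\lambda_k-\lambda_1}$. By concavity of the square root, these numbers inherit the gap $\alpha$.

*Proof of Theorem 1.3.* The hypothesis reads $\sqrt2L^2h(\tau)<2\pi$. We can thus choose $c>L^2/4$ with $h(\tau)L\sqrt{L^2+4c}<2\pi$.

Let $\mathcal Y$ be the Banach space of triples $(p,v_0,f)\in E_c\times X\times E_{2c}(X)$ such that $p$ is sampled and the solution of
$$v'+(A-\lambda_1)v=f-pB\varphi_1=:G,\qquad v(0)=v_0$$
satisfies $v(T)=0$. We claim that, on $\mathcal Y$,
$$[v]_c\le C(\|v_0\|+[G]_c).\tag{4.5}$$

Fix $t$, and put $\Lambda=c/s^2$. By convexity, $e^{-c/s'}\le e^{-c/s}e^{\Lambda(s'-s)}$ for all $s'>0$. For the modes with $\omega_k^2\le\Lambda$, use Duhamel's formula backward from $T$. For the other modes, use it forward from $0$. In both cases, the propagator from time $T-s'$ to time $t$ has norm at most $e^{-\Lambda(s'-s)}$. Hence each integral is bounded by $Te^{-c/s}[G]_c$, and the initial term by $e^{c/T-c/s}\|v_0\|$. This proves (4.5).

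It follows that
$$\Phi(p,v_0,f)=(v_0,\ f+pBv)$$
is a smooth map from $\mathcal Y$ to $X\times E_{2c}(X)$. Its derivative at $0$ is $(p,v_0,f)\mapsto(v_0,f)$. To show that this derivative is onto, we must solve
$$\langle B\varphi_1,\varphi_k\rangle\int_0^Tpe^{-\omega_k^2s}\,dt=e^{-\omega_k^2T}\langle v_0,\varphi_k\rangle+\int_0^Te^{-\omega_k^2s}\langle f,\varphi_k\rangle\,dt.$$
The right side is $O(e^{-\sqrt{8c}\,\omega_k})$, because $\omega_k^2s+2c/s\ge\sqrt{8c}\,\omega_k$. Our choice $c>L^2/4$ means that $8c>L^2+4c$. So (1.2) and Proposition 4.3, with $r=0$, provide $p$.

By Graves' theorem, the equation $\Phi=(v_0,0)$ has a solution for every small $v_0$. Then $u=e^{-\lambda_1t}(\varphi_1+v)$ solves (1.1) with $u_0=\varphi_1+v_0$, and $u(T)=\psi_1(T)$. ∎

The factor $\sqrt2$ came from the requirement $c>L^2/4$. For (1.3), any $c>0$ will do, because the nonlinear term in (2.3) is concentrated near $x=1$. To express this, set
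$$|||f|||_c=\operatorname*{ess\,sup}_t\big\|e^{(4c+1-x^2)/(4s)}f(t)\big\|_{L^2(0,1)},$$
and consider the problem
$$W_t-W_{xx}=f,\qquad W(t,0)=0,\qquad W(t,1)=g(t).\tag{4.6}$$
For bounded $g$, solutions are understood by transposition and belong to $C([0,T];L^2)$.

**Lemma 4.4.** *Let $0<c'<c$.*

(a) *If $|||f|||_c<\infty$, then (4.6) has, for some boundary value $g_f$, a solution $W_f$ with $W_f(T)=0$ and*
$$\|W_f(0)\|+|||W_f|||_c+[g_f]_{c'}\le C\,|||f|||_c.$$

(b) *If $W$ solves (4.6) with $f=0$ and $W(T)=0$, then $|||W|||_{c'}\le C(\|W(0)\|+[g]_c)$.*

*Proof.* For functions on the line, put
$$\hat W(t,\eta)=s^{-1/2}\int_{\mathbb R}e^{-x^2/(4s)-ix\eta/s}\,W(t,x)\,dx.$$
By Plancherel's theorem, $\|\hat W(t)\|_{L^2}=\sqrt{2\pi}\,\|e^{-x^2/(4s)}W(t)\|_{L^2}$. Since $s^{-1/2}e^{-(x+2i\eta)^2/(4s)}$ solves the adjoint heat equation, the equation $W_t-W_{xx}=f$ becomes
$$\partial_t(e^{\eta^2/s}\hat W)=e^{\eta^2/s}\hat f.\tag{4.7}$$

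(a) Extend $f$ oddly to $(-1,1)$ and by zero outside, and put $\Lambda=c+1/4$. Integrate (4.7) from $0$ if $\eta^2>\Lambda$, and from $T$ otherwise, with zero data. This defines a real odd solution $W_f$. Writing $s'=T-t'$ and using $|1/s-1/s'|\ge|t-t'|/T^2$, we get
$$e^{\Lambda/s}|\hat W_f(t,\eta)|\le\int_0^Te^{-|\eta^2-\Lambda||t-t'|/T^2}e^{\Lambda/s'}|\hat f(t',\eta)|\,dt'.\tag{4.8}$$
The first exponential in the integral is at most $C(1+|\eta|)^{-1}|t-t'|^{-1/2}$. Therefore $Y=e^{-x^2/(4s)}W_f$ satisfies
$$\|Y\|_{L^2}+s\|Y_x\|_{L^2}\le Ce^{-\Lambda/s}|||f|||_c.$$
In particular, $|W_f(t,1)|\le Cs^{-1/2}e^{-c/s}|||f|||_c$. This proves (a).

(b) The odd $2$-periodic extension of $W$ solves the heat equation with source $f=2g\sum_{n\text{ odd}}\delta_n'$. The function
$$H(t,z)=s^{-1/2}\int_{\mathbb R} e^{-(x-z)^2/(4s)}W(t,x)\,dx$$
is entire in $z$, and
$$\partial_tH=g\,s^{-3/2}\sum_{n\text{ odd}}(n-z)e^{-(n-z)^2/(4s)}.$$
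As $t\to T$, it therefore converges locally uniformly in the connected open set
$$(\operatorname{Im}z)^2<4c+\operatorname{dist}(\operatorname{Re}z,2\mathbb Z+1)^2.$$
The limit vanishes on $\mathbb R$ because $W(T)=0$, so it vanishes identically. Taking $z=-2i\eta$, we find that $e^{\eta^2/s}\hat W\to0$ for $\eta^2\le\Lambda':=c'+1/4$.

Thus $\hat W$ satisfies (4.8) with $\Lambda'$ in place of $\Lambda$, up to the additional term $e^{\Lambda'/T}|\hat W(0,\eta)|$. Since $e^{\Lambda'/s}|\hat f|\le C(1+|\eta|)[g]_c$, we obtain
$$e^{\Lambda'/s}|\hat W(t,\eta)|\le C|\hat W(0,\eta)|+C(1+|\eta|)^{-1}[g]_c.$$
Taking $L^2$ norms proves (b). ∎

*Proof of Theorem 1.2.* Here $L=1$. Choose $c>0$ with $h(\tau)\sqrt{1+4c}<2\pi$.

The spaces $E_c$ are stable under $f\mapsto\int_t^Tf$, and $E_c\cdot E_c\subset E_{2c}$. By the implicit function theorem, (2.1) is solvable on $[0,T]$ for small $p\in E_c$, and the deviation of $(\mu,\kappa,\rho)$ from its value at $p=0$ is a smooth $E_c$-valued function of $p$. Its nonlinear part is smooth with values in $E_{2c}$.

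Let $\dot u_p$ be the derivative of $p\mapsto\bar u_p$ at $0$ in the direction $p$. It vanishes at $x=0$ and at $t=T$, and
$$(\partial_t-\partial_x^2)\dot u_p=-px^2\psi_1.$$
The map $p\mapsto(\bar u_p-\dot u_p)(\cdot,1)$ is smooth into $E_{2c}$. It vanishes at $0$ together with its derivative.

Let $\mathcal Y$ be the Banach space of quadruples $(p,W_0,f,r)$ with the following properties:

* $p\in E_c$ is sampled, $W_0\in L^2(0,1)$, $|||f|||_{3c/2}<\infty$ and $r\in E_{2c}$;
* the solution of (4.6) with $W(0)=W_0$ and $g=r-\dot u_p(\cdot,1)$ satisfies $W(T)=0$.

Apply Lemma 4.4(a) to $f$, and Lemma 4.4(b) to $W-W_f$. This bounds $|||W|||_{c/2}$ by a constant times the norm in $\mathcal Y$. Since $|||px^2W|||_{3c/2}\le[p]_c\,|||W|||_{c/2}$, the map
$$\Phi(p,W_0,f,r)=\big(W_0+\bar u_p(0),\ \ f+px^2W,\ \ r+(\bar u_p-\dot u_p)(\cdot,1)\big)$$
is smooth near $0$, with values in the product of the spaces of $W_0$, $f$ and $r$. We have $\Phi(0)=(\varphi_1,0,0)$, and $\Phi'(0)$ sends $(p,W_0,f,r)$ to $(W_0+\dot u_p(0),f,r)$.

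To prove that $\Phi'(0)$ is onto, fix a target $(v_0,f,r)$. The function $v=W+\dot u_p-W_f$ must solve (4.6) with source $-px^2\psi_1$, boundary value $\tilde r=r-g_f\in E_{5c/4}$ and initial value $\tilde v_0=v_0-W_f(0)$. We need a sampled $p\in E_c$ for which $v(T)=0$. With $m_k=\langle x^2\varphi_1,\varphi_k\rangle$, this condition is
$$e^{-\pi^2T}m_k\int_0^Tpe^{-\omega_k^2s}\,dt=e^{-\lambda_kT}\langle\tilde v_0,\varphi_k\rangle-\varphi_k'(1)\int_0^T\tilde r\,e^{-\pi^2s}e^{-\omega_k^2s}\,dt.$$
Now $m_1>0$, while for $k\ge2$
$$m_k=\frac{8\pi^2(-1)^{k-1}k}{\omega_k^4},\qquad -\frac{\varphi_k'(1)}{m_k}=\frac{\sqrt2}{8\pi}\,\omega_k^4.$$
Proposition 4.3 therefore provides $p$.

By Graves' theorem, $\Phi=(u_0,0,0)$ has a solution for all $u_0$ near $\varphi_1$. Then $u=W+\bar u_p$ solves (1.3), with $u(0)=u_0$ and $u(T)=\psi_1(T)$.

Finally, take $w_j=1/T+hj$ with $0<h<2\pi$, and $u_0\ne\varphi_1$ close to $\varphi_1$. The resulting control satisfies $\limsup(T-t)S_p(t)\le1/h$. It has finitely many sign changes before any time $t<T$, so by Theorem 1.1 it does not reach $\psi_1$ before $T$. Letting $h\uparrow2\pi$ shows that (1.4) is optimal. ∎

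## 5. Proof of Theorem 1.4

Let $J=\{9,25,49,\dots\}$ be the set of odd squares greater than $1$. Define
$$Bu=u+\langle u,\varphi_1\rangle\sum_{k\ge2}\frac{\varphi_k}k+\langle u,\varphi_2\rangle\sum_{k\in J}\frac{\varphi_k}k.$$
Then $\langle B\varphi_1,\varphi_k\rangle=1/k$ for all $k$, so (1.2) holds. The modes in $J$ will detect a quadratic term of fixed sign, which forces the decay rate $c\ge1/4$.

Suppose that $w_{j+1}-w_j\to h>\sqrt2\pi$, and that a sampled control with values $p_j$ steers $\varphi_1+\varepsilon\varphi_2$ to $\psi_1(T)$. Put
$$y_k=\exp\Big(\pi^2t+\int_0^tp\Big)\langle u,\varphi_k\rangle,\qquad \omega_k^2=\pi^2(k^2-1).$$
Then $y_1\equiv1$ and, for $k\ge2$,
$$y_k'+\omega_k^2y_k=-\frac pk\big(1+\mathbf 1_J(k)\,y_2\big),\qquad y_k(0)=\varepsilon\delta_{k2},\qquad y_k(T)=0.\tag{5.1}$$

Consider the even entire function
$$\Pi(z)=\int_0^Tp(t)\,e^{-(z^2-\pi^2)s}\,dt,$$
which has order at most $2$. By (5.1), $\Pi(k\pi)=0$ for $k\ge3$, $k\notin J$. For $k\in J$, substitute $p=-2y_2'-6\pi^2y_2$ in the quadratic term and integrate by parts. This gives
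$$-\Pi(k\pi)=\varepsilon^2e^{-\omega_k^2T}+(\omega_k^2-6\pi^2)\int_0^Ty_2^2e^{-\omega_k^2s}\,dt\ \ge\int_0^Ty_2^2e^{-k^2\pi^2s}\,dt.\tag{5.2}$$

Let $c=-\limsup_jw_j^{-1}\log|p_j|$. Since $p\in L^1$, we have $p_j=O(w_j^2)$, so $c\in[0,\infty]$. In the first three steps we assume that $c<\infty$, and set $\beta=\sqrt{1+4c}$.

**First step.** We show that
$$\log|\Pi(x)|\le-\beta x+o(x)\qquad(x\to+\infty).\tag{5.3}$$
Take $c'\in[0,c)$, or $c'=0$ if $c=0$. Then $\int|p|e^{c'/s}\,dt<\infty$, and hence
$$|\Pi(z)|\le C\exp\big(-2\sqrt{c'\operatorname{Re}z^2}\big)\qquad(|\arg z|\le\pi/4).$$
Let $E(z)=\prod_{k\ge3,\,k\notin J}\big(1-z^2/(k\pi)^2\big)$. Since $J$ has density zero, $\log|E(z)|=|\operatorname{Im}z|+o(|z|)$ on nonreal rays, and $\log|E(x)|\le o(x)$ on the positive axis [6, Ch. 8].

The quotient $\Pi/E$ is entire of order at most $2$. On the rays $\operatorname{Im}z=\pm\vartheta\operatorname{Re}z$, with $0<\vartheta<1$, we have
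$$\log|\Pi/E|\le-\big(2\sqrt{c'(1-\vartheta^2)}+\vartheta-o(1)\big)\operatorname{Re}z.$$
These rays enclose an angle smaller than $\pi/2$, so the Phragmén–Lindelöf principle extends the bound to the real axis. The supremum over $\vartheta$ and $c'$ of the resulting decay rate is $\beta$. This proves (5.3).

**Second step.** The ratio of consecutive elements of $J$ tends to $1$. We can thus choose $k=k(j)\in J$ with $k\pi\sim\beta w_j/2$. By (5.2) and (5.3),
$$\int_{\tau_j}^{\tau_{j+1}}y_2^2\,dt\le e^{k^2\pi^2s_j}|\Pi(k\pi)|\le e^{-(\beta^2/4-o(1))w_j}.$$
Testing the equation of $y_2$ against $(t-\tau_j)(\tau_{j+1}-t)$ gives $|p_j|\le Cw_j^3\|y_2\|_{L^2(\tau_j,\tau_{j+1})}$. Therefore $c\ge\beta^2/8$. This means that $c\ge1/4$ and $\beta\ge\sqrt2$.

**Third step.** Put $b_j=(p_{j-1}-p_j)e^{\pi^2s_j}$, with $p_{-1}=0$. Then $(z^2-\pi^2)\Pi(z)=\sum_jb_je^{-z^2s_j}$. For $\eta>0$, it follows that
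$$\int_0^\infty(x^2-\pi^2)\Pi(x)\cos(2x\sqrt\eta)\,dx=\frac{\sqrt\pi}2\sum_jb_j\sqrt{w_j}\,e^{-w_j\eta}.$$
Since $c>0$, each $p_j$ is the sum of the subsequent jumps $p_{i-1}-p_i$. The abscissa of convergence of the series is therefore exactly $-c$.

By (5.3), the integral is holomorphic for $2|\operatorname{Im}\sqrt\eta|<\beta$, that is, in the convex region
$$\operatorname{Re}\eta>\frac{(\operatorname{Im}\eta)^2}{\beta^2}-\frac{\beta^2}4.$$
This region meets the line $\operatorname{Re}\eta=-c$ in an open segment of length $\beta\ge\sqrt2>2\pi/h$. This contradicts Pólya's theorem. Hence $c=\infty$.

**Fourth step.** On $[0,4T]$, define
$$g(t)=\int_{t/4}^Tp(t')e^{\pi^2(T-t')}\,dt'.$$
Since $J$ contains no even number, $\Pi(2k\pi)=0$ for $k\ge2$. After an integration by parts, this reads
$$\int_0^{4T}g(t)e^{\lambda_kt}\,dt=-g(0)/\lambda_k\qquad(k\ge2).$$
The numbers $\varphi_k'(1)\int_0^{4T}ge^{\lambda_kt}\,dt$, $k\ge1$, are thus the Fourier coefficients of some $W_0\in L^2(0,1)$. The solution of (2.3) with zero potential and $W(0)=W_0$ vanishes at time $4T$.

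Since $y_2(0)\ne0=y_2(T)$, neither $p$ nor $g$ vanishes identically. Let $T_*$ be the right endpoint of the support of $g$. By backward uniqueness, $W(T_*)=0$.

If $T_*<4T$, then $g$ has finitely many sign changes. If $T_*=4T$, then $(T_*-t)S_g(t)$ is bounded, while $g(t)=O(e^{-c'/(T_*-t)})$ for every $c'$. Both cases contradict Proposition 3.1. ∎

## 6. Applications

### 6.1. Time steps of polynomial size

Let $\tau_j-\tau_{j-1}=6T/(\pi^2j^2)$ for $j\ge1$. These are the steps used in [1], scaled to have sum $T$. Then
$$h(\tau)=\frac{\pi^2}{6T},\qquad j(T-\tau_j)\to\frac{6T}{\pi^2}.$$
By Theorem 1.2, equation (1.3) is locally controllable along $\tau$ if $T>\pi/12$. By Theorem 1.1, no $u_0\ne\varphi_1$ can be steered to $\psi_1(T)$ by an integrable sampled control if $T<\pi/12$. By Theorems 1.3 and 1.4, the corresponding critical time for the whole class (1.2) is $\pi^3/(6\sqrt2\,\alpha^2)$.

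The exponent $2$ is itself critical. If the steps are proportional to $j^{-\gamma}$ with $1<\gamma<2$, then $h(\tau)=0$, and Theorem 1.3 applies for every $T>0$. If $\gamma>2$, then $j(T-\tau_j)\to0$, and Theorem 1.1 excludes every $u_0\neq\varphi_1$ for (1.3), for every $T$.

### 6.2. Radial data in the three-dimensional ball

Consider radial solutions of $u_t-\Delta u+p(t)|x|^2u=0$ in the unit ball of $\mathbb R^3$, with Dirichlet conditions. The unitary map $u\mapsto\sqrt{4\pi}\,|x|u$ turns this problem into (1.3). Theorems 1.1 and 1.2 therefore hold for it with the same constants.

### 6.3. Boundary control of the heat equation

Consider (4.6) with $f=0$. Apply Proposition 4.3 with $\omega_k=(k-1)\pi$, $r=0$ and $c$ small. It shows that, whenever $h(\tau)<2\pi$, every initial state in $L^2(0,1)$ is steered to zero by a bounded sampled boundary control.

Conversely, let $g\in L^2(0,T)$ be a null control of such a state, and suppose that $g$ does not vanish a.e. in any neighborhood of $T$. Then $\int_t^TW$ solves the same problem with boundary value $\int_t^Tg$. Proposition 3.1 and Rolle's theorem give
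$$\limsup_{t\uparrow T}\,(T-t)S_g(t)\ge\frac1{2\pi}.$$
In particular, this bound holds for every bang-bang null control.
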